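# The Price of Built-In Invariance under Occlusion: A Dimension Barrier for Equivariant Networks on Linear Deformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolving over a $d$-dimensional group makes a network invariant by construction, at a cost exponential in $d$. One might hope to avoid this cost with depth, using steerable features or feature maps on low-dimensional quotients of the group. We prove that this fails in a part-based image model. In it, $\mathbb R^d$ moves the parts through a linear deformation model, and each part's channel is blank independently with a fixed probability $\beta\in(0,1)$.

For almost every model, a layerwise equivariant network that computes on $e^{o(d)}$ distinct quotients, each of dimension at most $\beta d/33$, is with high probability completely insensitive to the arrangement of the visible parts. This holds for any depth, width, weights and nonlinearities. Conversely, for models in general position with enough parts, polynomially many gates of dimension $(\beta+\delta)d$ compute any invariant function of spike scenes with high probability. As $\beta\to1$, the necessary dimension approaches that of the whole group. For polynomial warps with polynomially many parts, dimension of order $d/\log d$ is necessary.

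For well-conditioned models, unrolled gradient descent registers the same scenes with logarithmically many layers of polynomial cost. This gives an unconditional exponential separation between unrolled optimization and equivariant sampling in these models.

## 1 Introduction

A vision system should recognize an object in every admissible pose, and should reject an arbitrary rearrangement of its parts. Architectures that are invariant by construction guarantee the first property: each layer commutes with a group of transformations, and the last layer pools over the group. The second property depends on the resources given to the network. Feature maps on the whole group suffice, but storing them at resolution $n$ takes $n^d$ numbers when the group has dimension $d$.

Buchanan, Yan, Haber and Wright [BYHW22] identified sampling of the group as the bottleneck common to invariant architectures, and proposed to replace it by unrolled optimization. They supported the proposal by an experiment against exhaustive template matching, and by a convergence theorem for a multichannel spike model. A proof of exponential gain also needs a lower bound, and exhaustive matching is only one of the competitors. A deep equivariant network can work on many small quotients of the group and combine the results across layers. When every part is visible, this is enough to remove the exponential cost in the models studied here. So the following question remains:

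> **Can a deep equivariant network assemble invariance to a large group from low-dimensional computations, when some parts of the object are missing?**

We show that for almost every linear deformation model it cannot, unless it is exponentially large. We also determine the necessary dimension up to a constant factor. Let each part be occluded independently with probability $\beta$, and put $\alpha=1-\beta$.

1. **A dimension barrier (Theorem 4.1).** For almost every model, consider networks whose gates have dimension at most $\big(\frac{\beta}{\beta+32\alpha}-\delta\big)d$. Unless such a network uses exponentially many distinct quotients, then with high probability its output is unchanged when the parts are moved independently by arbitrary amounts. We also prove versions for polynomial warps and for every model in general position.
2. **A converse (Theorem 4.2).** For models in general position with at least $C(\delta)d^2$ parts, polynomially many gates of dimension $(\beta+\delta)d$ suffice to compute every invariant function of spike scenes with high probability.
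3. **An exponential separation (Corollary 5.2).** On a detection task in random models with $d^3$ parts, unrolled gradient descent has polynomial cost. Group convolutional, scattering and steerable networks of every depth have cost $e^{\Omega(d)}$.

The lower bounds use no complexity assumption and place no limit on what a gate computes, other than equivariance. They concern abelian groups and scenes whose occluded channels are blank. They do not apply to networks that break the symmetry internally.

Section 2 discusses earlier work. Section 3 defines the data model and the networks. Section 4 states the barrier and its converse, and Section 5 treats unrolled optimization. The appendices contain the proofs.

## 2 Related Work

**Guarantees for optimization over transformations.** Theorem 5.1 of [BYHW22] proves linear convergence for affine registration with one spike per channel. Yan et al. [Y+23] analyze gradient descent on signal manifolds of curvature $\kappa$. They compare a cost of order $\kappa^d\log(1/\kappa\varepsilon)$ with the cost $\varepsilon^{-d}$ of a template bank. Tian and Narasimhan [TN12] obtain a related improvement over nearest-neighbor estimation of nonrigid warps. In these comparisons the competitor is a flat covering of the pose space, so they do not constrain deep networks. Our Theorem 5.1 is a short adaptation of the argument in [BYHW22]. The new content of the separation is the lower bound.

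**The cost of equivariance.** Our network model covers group convolutions on homogeneous spaces [CW16, KT18], group scattering [Mal12], and steerable networks with tensor products [T+18]. Bökman and Kahl [BK23] and Chen et al. [C+25] study the overhead of layerwise equivariance in ReLU networks.

For finite permutation groups, large overheads are known. Maron et al. [MFSL19] show that high-order tensors can be necessary for universality. The construction of Cai, Fürer and Immerman [CFI92] leads to lower bounds for symmetric circuits [DW20]. These results rely on a group that permutes the inputs or gates. Our group is connected, and its action on the hidden features is arbitrary.

The closest precedent for connected groups is in the invariant theory of tori. There, the monomials that separate orbits depend on which coordinates vanish, and efficient algorithms choose them after seeing the input [B+21]. Occlusion plays the role of vanishing coordinates here. Our bounds cover all intermediate computations rather than a list of invariants, allow feature spaces of dimension proportional to $d$, and hold for random patterns of zeros. Canonicalization [K+23] is another alternative to layerwise equivariance. Its known obstructions concern continuity [DLS24], which we do not assume.

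**Local reasoning about linear equations.** Our proof borrows two ideas from proof complexity. Derivations that avoid equations of intermediate width cannot detect an inconsistency [BW01, Gri01], and random restrictions eliminate wide constraints [BP96]. A feature map contains a continuum of linear constraints, so a union bound over constraints is not available. Lemmas A.2–A.4 replace it. The running sums in our converse follow the syndrome trellis of coding theory [Wol78].

## 3 Deformation Models and Equivariant Networks

**Notation.** Throughout, $m\in\{1,2\}$ is the dimension of a channel, $c$ is the number of parts, and $G=\mathbb R^d$. For $h=(h_1,\dots,h_c)\in(\mathbb R^m)^c$, we write $\operatorname{supp}h=\{i:h_i\ne0\}$, and $|h|$ for the size of this set. Norms are Euclidean or operator norms.

### 3.1 Data Model

A *scene* $y=(y_1,\dots,y_c)$ has one channel for each part, as in the occurrence maps of [BYHW22]. Each $y_i$ is a function or measure on $\mathbb R^m$, in coordinates centered at the rest position of part $i$. For $w\in(\mathbb R^m)^c$, let $y^w$ be the scene in which channel $i$ is translated by $w_i$.

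A *linear deformation model* is a list of matrices $A_1,\dots,A_c\in\mathbb R^{d\times m}$. A pose $\theta\in G$ acts by
$$\theta\cdot y=y^w,\qquad w_i=A_i^\top\theta .$$
For $m=2$ these are the point distribution models of shape analysis [CTCG95]. We write $Ah=\sum_iA_ih_i\in\mathbb R^d$. The model is in *general position* if $d=mk$ and any $k$ of the $A_i$ form an invertible $d\times d$ matrix.

In the *polynomial model* of degree $D$, the poses are the polynomial vector fields on $\mathbb R^m$ of degree at most $D$. There are landmarks $u_1,\dots,u_c\in\mathbb R^m$, and $A_i^\top\theta=\theta(u_i)$.

- For $m=2$ we have $d=(D+1)(D+2)$. The orbit of the template consists of its polynomial warps, and $D=1$ gives the affine configurations of [BYHW22].
- For $m=1$ we have $d=D+1$. The channels may be read as the columns of one grayscale image, on which $G$ acts by the shears $(u,z)\mapsto(u,z+\theta(u))$.

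Let $v_i\in\mathbb R^{N}$ list the values at $u_i$ of the monomials of degree at most $\lfloor D/2\rfloor$. In both cases $d/8\le N\le d$. We assume that any $N$ or fewer of the $v_i$ are linearly independent. This holds for almost all landmarks, and for all distinct landmarks when $m=1$.

Each part is *visible* independently with probability $\alpha=1-\beta\in(0,1)$, and $V$ denotes the set of visible parts. A scene is *supported on $V$* if $y_i=0$ for all $i\notin V$. The visible channels may contain anything, including texture, noise and clutter.

### 3.2 Networks and Their Dimension

**Definition 3.1.** An *equivariant network* is a finite directed acyclic graph. Each node $v$ takes values in a set with an action of $G$. It has a *domain*, which is a linear subspace $W_v\subset\mathbb R^d$ such that $W_v^\perp$ acts trivially. Input node $i$ holds $y_i$ and has domain $\operatorname{range}(A_i)$. Every other node is a *gate*, which applies an arbitrary equivariant function to the values of its parents. The output has domain $\{0\}$.

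The network has *type $(s,r)$* if there are $s$ subspaces of dimension at most $r$, called *workspaces*, with the following property. For each gate, some workspace $U$ contains the domains of the gate and of all its parents. We call $\dim U$ the dimension of the gate.

Requiring the gate's own domain to lie in $U$ is no restriction. If $U^\perp$ fixes the values of the parents, it fixes every value that the gate attains, so $W_v$ may be replaced by $W_v\cap U$. Any number of gates may share a workspace. The type therefore limits neither depth nor width.

**Group convolutions and scattering.** A feature map on a homogeneous space $G/H$ has a domain of dimension $\dim(G/H)$. Convolutions, lifts, and average or maximum pooling are gates with one parent. Sums, products and pointwise nonlinearities of maps on a common space use that space's domain as their workspace. A network that uses $s$ homogeneous spaces of dimension at most $r$, inputs included, thus has type $(s,r)$. We define its *sampling cost at resolution $n$* as $\sum_Un^{\dim U}$, summed over the workspaces. This charges for only one feature map on each space.

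**Steerable networks.** A neuron of frequency $\xi$ is a complex number that $\theta$ multiplies by $e^{\mathrm i\langle\xi,\theta\rangle}$. Its domain is $\mathbb R\xi$. Linear layers, binary tensor products, and norm or gated nonlinearities decompose into gates of dimension at most two. A network with $f$ distinct frequencies has type $(f^2+c,2)$.

**Unrolled optimization.** A gradient step maps a pose estimate and a scene to a new pose estimate. It is an equivariant gate of dimension $d$. It is cheap because it stores one point of $G$ rather than a function on $G$.

## 4 The Dimension Required by Occlusion

Call a network $F$ *blind at $V$* if
$$F(y^w)=F(y)\quad\text{for every scene } y \text{ supported on } V\text{ and every } w\in(\mathbb R^m)^c .$$
A blind network cannot tell the object from any rearrangement of its visible parts.

**Theorem 4.1 (Dimension barrier).** *In each of the following cases, every equivariant network of type $(s,r)$ satisfies*
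$$\mathbb P_V[\,F\text{ is not blind at }V\,]\le s\,p .$$

*(a) For Lebesgue-almost every model, and $r\le d-8$,*
$$p=\exp\Big(2\alpha r-\frac{\beta(d-r)}{16}\Big).$$

*(b) For every polynomial model with $d\ge24$,*
$$p=(3cd)^{r+1}\alpha^{d/16}.$$

*(c) For every model in general position, and $r+1\le d/4$,*
$$p=\exp\Big(\alpha r-\frac{\beta d}{8(r+1)}\Big).$$

The network may depend on the model in any way. In case (a),
$$r\le\Big(\frac{\beta}{\beta+32\alpha}-\delta\Big)d\ \Longrightarrow\ p\le e^{-\delta d/16},\qquad\quad r\le\frac{\beta d}{33}\ \Longrightarrow\ p\le e^{-\beta d/528}.\tag{1}$$
Case (c) with $r=2$ shows that steerable networks need $e^{\Omega(\beta d)}$ frequencies to avoid blindness, for every model in general position with polynomially many parts.

The mechanism is as follows. To notice a rearrangement, the network must in effect test a relation $Ah=0$ among visible parts, and every such relation involves order $d$ parts. Building it gate by gate passes through a partial sum $Ah$ that involves many parts, all of them visible. The workspaces are fixed before $V$ is drawn, and a small workspace is exponentially unlikely to contain such a sum.

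The next result shows that the barrier has the right order.

**Theorem 4.2 (Converse).** *For each $\delta\in(0,\alpha)$ there is $C=C(\delta)$ with the following property. Let the model be in general position, with $d\ge C$ and $c\ge Cd^2$. Let $F$ be any $G$-invariant function of scenes whose channels are finite sums of unit spikes. Then there is an equivariant network with at most $Ccd$ gates, each of dimension at most $(\beta+\delta)d$, which with probability at least $1-Ce^{-d}$ over $V$ computes $F$ on all scenes whose nonblank channels are exactly $V$.*

The function $F$ enters only in the last gate, whose inputs are invariant. All earlier gates perform linear algebra and translations.

For almost every model with $m\mid d$, and with enough but polynomially many parts, the transition from exponential to polynomial size therefore lies in the range
$$\frac1{32}\cdot\frac{\beta}{1-\beta}\ \le\ \frac{r}{d-r}\ \le\ \frac{\beta}{1-\beta}\qquad(d\to\infty).$$
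Under light occlusion the required dimension is $\Theta(\beta d)$. Under heavy occlusion it is $(1-\Theta(\alpha))d$, so some gate must work on nearly the whole group.

The logarithmic loss in (b) cannot be removed at that level of generality. For $m=1$, $c=d^3$ and suitable landmarks, dimension $O(d/\log d)$ suffices (Appendix B).

**Remark 4.3 (Discretized gates).** The barrier is stable under small equivariance errors. Suppose that the value sets are metric spaces on which $G$ acts isometrically, with domains and workspaces as in Definition 3.1. Suppose that each gate $f$ is $\Lambda$-Lipschitz for the maximum metric on its parents, and that $\operatorname{dist}(f(\theta\cdot x),\theta\cdot f(x))\le\eta$ for all $\theta$ and $x$. For depth $T$, Theorem 4.1 then holds with blindness replaced by
$$\operatorname{dist}\big(F(y^w),F(y)\big)\le\eta\,(1+\Lambda+\dots+\Lambda^{T-1}).$$
For nonexpansive gates the right side is $\eta T$.

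## 5 Exponential Gains by Unrolled Optimization

For a scene made of spikes, consider the smoothed cost
$$\varphi_\sigma(\theta)=-\frac{\sigma^2}{\alpha c}\sum_{i=1}^c\ \sum_{x\text{ a spike of }y_i}\exp\Big(-\frac{\|A_i^\top\theta-x\|^2}{2\sigma^2}\Big).$$
Up to scaling and an additive constant, this is the squared $L^2$ distance between gaussian smoothings of the scene and of the posed template, as in [BYHW22]. Given a bound $R$ on the size of the pose, we unroll
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\nabla\varphi_{\sigma_t}(\theta_t),\qquad\sigma_t=4\mu R\,2^{-t},\tag{2}$$
where $\mu\ge1$ is a bound on every $\|A_i\|$.

**Theorem 5.1 (Registration under occlusion).** *Suppose that*
$$\frac{\alpha c}2\le|V|\le2\alpha c,\qquad\Big\|\frac1{\alpha c}\sum_{i\in V}A_iA_i^\top-I\Big\|\le\frac18.\tag{3}$$
*Let $\|\theta_\star\|\le R$. Suppose that each channel $i\in V$ has a spike within distance $\zeta$ of $A_i^\top\theta_\star$, and that the scene has at most $\alpha c/(32\mu^2)$ other spikes, placed arbitrarily. Then $\|\theta_t-\theta_\star\|\le R2^{-t}$ for every $t$ with $R2^{-t}\ge6\zeta$. Each layer takes $O(cd)$ operations.*

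We apply this to two random models with $c=d^3$ parts.

- In the *generic* model, the entries of the $A_i$ are independent and uniform, with mean zero and variance $1/m$.
- In the *random polynomial* model, the landmarks are independent and uniform in $[0,1]^m$, and poses are written in the orthonormal Legendre basis.

An *intact* scene has one spike at $A_i^\top\theta_\star$ in each visible channel and is otherwise blank. A *scrambled* scene is obtained from it by translating each channel by an independent standard gaussian vector.

**Corollary 5.2 (Separation).** *Fix $\beta\in(0,1)$. There is $\kappa>0$ such that for all large $d$, the following hold with probability at least $1-e^{-\kappa d}$ over either model.*

1. *For every $R\ge1$ and $\|\theta_\star\|\le R$, the network (2) with $O(\log(Rd))$ layers, followed by a threshold test, distinguishes intact from scrambled scenes with error probability at most $e^{-\kappa d}$. It uses $O(d^4\log(Rd))$ operations.*
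2. *Suppose that the acceptance probabilities of an equivariant network on intact and scrambled scenes differ by at least $1/10$. Then its sampling cost is at least $e^{\kappa d}$, at resolution $n=2$ in the generic model and $n=d$ in the polynomial model. If it is steerable, it has at least $e^{\kappa d}$ distinct frequencies.*

The task is compatible with exact invariance. A single gate of dimension $d$ solves it, by maximizing the number of matched parts over all poses. The corollary says that high-dimensional gates cannot be traded for a moderate number of small ones, whereas optimization carries out the high-dimensional search cheaply.

## 6 Discussion

**The exact threshold.** Our two bounds differ by a factor of $32$ in the ratio $r/(d-r)$. We have not closed this gap. We conjecture that the construction in Theorem 4.2 is optimal for generic models, so that the threshold is $r=\beta d$.

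**Ways around the barrier.** The proof uses the fact that a blank channel is fixed by every translation. Positional encodings, or noise injected into blank channels, destroy this symmetry and fall outside the theorem. So do ordinary networks trained by augmentation, and networks that are approximately equivariant only over a bounded range of poses. The last case may matter for smooth warps, which are approximately low-dimensional on small regions. Within exact layerwise equivariance, the remaining option is a high-dimensional gate that is not sampled, such as an explicit pose estimate.

**Other groups.** The proof extends a linear functional from two subspaces to their sum. A version for nonabelian groups would need a substitute for this step.

## Appendix A. Proof of Theorem 4.1

Fix an integer $j\ge1$. Given $V$, call a subspace $U\subset\mathbb R^d$ *clear* if there is no $h$ with
$$\operatorname{supp}h\subset V,\qquad j<|h|\le2j,\qquad Ah\in U.$$
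We first show that clear workspaces make a network blind. We then bound the probability that a fixed workspace is not clear.

### A.1 Every Gate Mistakes a Rearrangement for a Pose

**Lemma A.1.** *Suppose that $Ah\ne0$ whenever $0<|h|\le j$. If every workspace is clear, then the network is blind at $V$.*

*Proof.* Fix a scene $y$ supported on $V$, and fix $w$. For a subspace $W$, let
$$H(W)=\{h:\ \operatorname{supp}h\subset V,\ |h|\le j,\ Ah\in W\}.$$
Call $\theta$ *admissible for $W$* if $\langle\theta,Ah\rangle=\langle w,h\rangle$ for all $h\in H(W)$. Write $z_v(y)$ for the value of node $v$. We prove by induction along the graph that
$$z_v(y^w)=\theta\cdot z_v(y)\quad\text{for every }\theta\text{ admissible for }W_v.\tag{4}$$

Consider input node $i$. If $i\notin V$, both sides of (4) are the blank channel. If $i\in V$, then $H(W_v)$ contains every $h$ supported on $\{i\}$. Admissibility then gives $A_i^\top\theta=w_i$, and (4) follows.

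Now let $v$ be a gate with workspace $U$, and let $\theta$ be admissible for $W_v$. The set $H(U)$ is a linear subspace. Indeed, a sum of two of its elements has at most $2j$ parts in its support, and hence at most $j$ because $U$ is clear. By hypothesis $A$ is injective on $H(U)$. Therefore
$$\ell(Ah)=\langle w,h\rangle$$
defines a linear functional $\ell$ on the subspace $AH(U)$.

The functionals $\ell$ and $\langle\theta,\cdot\rangle$ agree on $AH(U)\cap W_v$, because $h\in H(U)$ and $Ah\in W_v$ imply $h\in H(W_v)$. So some linear functional on $\mathbb R^d$ equals $\ell$ on $AH(U)$ and equals $\langle\theta,\cdot\rangle$ on $W_v$. Represent it by $\theta'\in\mathbb R^d$. Then $\theta'$ is admissible for $U$, and $\theta'-\theta\in W_v^\perp$.

Every parent $u$ of $v$ has $W_u\subset U$, so $\theta'$ is admissible for $W_u$. By induction, $z_u(y^w)=\theta'\cdot z_u(y)$ for all parents at once. Equivariance of the gate gives
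$$z_v(y^w)=\theta'\cdot z_v(y)=\theta\cdot z_v(y),$$
where the last step uses that $W_v^\perp$ acts trivially. This proves (4).

At the output, $W_v=\{0\}$ and $H(W_v)=\{0\}$. Thus $\theta=0$ is admissible, and $F(y^w)=F(y)$. ∎

For Remark 4.3, let $E_v$ be the supremum, over admissible $\theta$, of the distance between the two sides of (4). It vanishes at the inputs. At a gate, the same choice of $\theta'$ and the triangle inequality give $E_v\le\eta+\Lambda\max_uE_u$. Iterating gives the stated bound.

### A.2 A Small Subspace Rarely Contains a Large Visible Support

**Lemma A.2.** *Let $\mathcal H\subset(\mathbb R^m)^c$ be a fixed subspace of dimension at most $M$. Then*
$$\mathbb P\big[\exists h\in\mathcal H:\ \operatorname{supp}h\subset V,\ |h|>j\big]\le\exp\Big(\alpha M-\frac{\beta(j+1)}2\Big).$$

*Proof.* Reveal the status of the parts one at a time. Let $\mathcal H'$ be the subspace of vectors in $\mathcal H$ that vanish on all parts found to be occluded so far. At each step, reveal the first unrevealed part on which $\mathcal H'$ is not identically zero. Stop when there is no such part.

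Each occluded part that is revealed lowers $\dim\mathcal H'$. So the process stops no later than the $M$th such part. The number $Z$ of visible parts revealed is therefore stochastically dominated by a sum of $M$ independent variables $\Gamma$ with $\mathbb P[\Gamma=n]=\alpha^n\beta$ for $n\ge0$.

A vector $h\in\mathcal H$ supported in $V$ belongs to the final $\mathcal H'$. Every part in its support has then been revealed, so $|h|\le Z$.

For $z=2/(1+\alpha)$ we have $\mathbb Ez^\Gamma=\beta/(1-\alpha z)=1+\alpha$ and $1/z=1-\beta/2$. Markov's inequality gives
$$\mathbb P[Z\ge j+1]\le(1+\alpha)^M(1-\beta/2)^{j+1},$$
which implies the claim. ∎

For a subspace $U$, define
$$\mathcal H_U=\operatorname{span}\{h:\ |h|\le2j,\ Ah\in U\}.$$
This space does not depend on $V$. If $U$ is not clear, the event of Lemma A.2 occurs for $\mathcal H_U$. Since the workspaces may be adapted to the model, we need a bound on $\dim\mathcal H_U$ that holds for all $U$ at once.

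**Lemma A.3.** *For almost every model the following holds. Whenever $8j\le d-r$ and $\dim U\le r$, we have $\dim\mathcal H_U\le2r$.*

*Proof.* There are finitely many pairs $(j,r)$, so fix one. By enlarging $U$ we may assume that $\dim U=r$. If the conclusion fails, there are $M=2r+1$ linearly independent vectors $h^1,\dots,h^M$ with $|h^l|\le2j$ and $Ah^l\in U$. Fix one of the finitely many choices of their supports.

Consider the semialgebraic set of all such tuples $(h^1,\dots,h^M,U,A)$. The vectors $h^l$ range over a set of dimension at most $2mjM\le M(d-r)/2$. The subspace $U$ ranges over a Grassmannian of dimension $r(d-r)$. Given these, the conditions $Ah^l\in U$ are $M(d-r)$ independent linear conditions on $A\in\mathbb R^{d\times mc}$, because the $h^l$ are independent. The set of tuples thus has dimension at most
$$dmc+\frac{M(d-r)}2+r(d-r)-M(d-r)=dmc-\frac{d-r}2<dmc .$$
Its projection to the space of models has measure zero. ∎

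*Proof of Theorem 4.1(a).* Take $j=\lfloor(d-r)/8\rfloor\ge1$. For almost every model, any $d$ or fewer columns of $A$ are independent, so the hypothesis of Lemma A.1 holds. Apply Lemmas A.3 and A.2 with $M=2r$ and $j+1\ge(d-r)/8$. Each workspace fails to be clear with probability at most $\exp(2\alpha r-\beta(d-r)/16)$. A union bound over the $s$ workspaces finishes the proof. ∎

*Proof of Theorem 4.1(c).* Take $j=\lfloor k/(2r+2)\rfloor$. Since $k\ge d/2$, we have $j\ge1$ and $j+1\ge d/(4r+4)$. The hypothesis of Lemma A.1 holds because $j\le k$.

Any $r+1$ vectors with $|h|\le2j$ are jointly supported on at most $k$ parts, so $A$ is injective on their span. If they are independent, their images cannot all lie in a subspace of dimension $r$. Hence $\dim\mathcal H_U\le r$ for every workspace. Apply Lemma A.2 with $M=r$, and take a union bound. ∎

### A.3 Polynomial Warps

Here we count supports directly, using the classical fact that a moment matrix of low rank determines its atoms. We also use the theorem of [RBG01]: a list of $c$ polynomials of degree at most $\Delta$ in $r$ variables has at most $\binom{c\Delta+r}{r}\le(c\Delta+1)^r$ zero patterns. A zero pattern is the set of polynomials in the list that vanish at a given point.

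**Lemma A.4.** *Consider a polynomial model, and let $1\le t<N$. If $|h|=t$, then $Ah\neq0$. If $\dim U\le r$, the vectors $h$ with $|h|=t$ and $Ah\in U$ have at most $(3cd)^r$ distinct supports.*

*Proof.* Consider the $N\times mN$ matrix
$$\mathsf M=\sum_iv_i\,(h_i\otimes v_i)^\top .$$
Each entry has the form $\sum_i\langle h_i,\theta(u_i)\rangle=\langle\theta,Ah\rangle$, for a fixed monomial vector field $\theta$ of degree at most $D$. So $\mathsf M=\mathsf M(\xi)$ is a linear function of $\xi=Ah$ alone.

Let $|h|=t$. The vectors $v_i$ with $i\in\operatorname{supp}h$ are independent, and so are the corresponding vectors $h_i\otimes v_i$. Hence $\mathsf M(\xi)$ has rank $t$, and its column space is spanned by these $v_i$. In particular $\xi\ne0$.

Any $t+1$ of the $v_i$ are independent. It follows that $i\in\operatorname{supp}h$ if and only if the augmented matrix $[\mathsf M(\xi)\ \ v_i]$ has rank at most $t$. Let $f_i(\xi)$ be the sum of the squares of its minors of order $t+1$. This is a polynomial of degree at most $2(t+1)\le2d$, and
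$$\operatorname{supp}h=\{i:f_i(\xi)=0\}.$$
Restricted to $U$, the polynomials $f_1,\dots,f_c$ have at most $(2cd+1)^r\le(3cd)^r$ zero patterns. ∎

*Proof of Theorem 4.1(b).* Take $j=\lfloor(N-1)/2\rfloor$. Then $j\ge1$, $2j<N$ and $j+1\ge N/2\ge d/16$. Lemma A.4 gives the hypothesis of Lemma A.1.

For a fixed workspace, there are at most $j(3cd)^r$ possible supports with size in $(j,2j]$. Each lies in $V$ with probability at most $\alpha^{j+1}$. So the workspace fails to be clear with probability at most $(3cd)^{r+1}\alpha^{d/16}$. A union bound finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

We build an equivariant estimate of the pose and use it to undo the deformation. For a nonblank channel, let $x_i\in\mathbb R^m$ be its center of mass. A pose $\theta$ changes it to $x_i+A_i^\top\theta$.

Choose $\lfloor c/k\rfloor$ disjoint groups of $k$ parts. For each group $S$, general position gives a unique expansion
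$$\xi=\sum_{i\in S}A_ih_i(\xi),\qquad\xi\in\mathbb R^d,$$
where the maps $h_i:\mathbb R^d\to\mathbb R^m$ are linear.

Put $\rho=\lfloor(\beta+\delta)d\rfloor-2$. Choose $\lceil d/\rho\rceil$ subspaces of dimension $\rho$ that together span $\mathbb R^d$. For a generic choice, each of these subspaces $U$ has the following property:

> $(\ast)$ For every group $S$ and every $T\subset S$ with $m|T|\le\rho$, the $m|T|$ coordinates of $(h_i)_{i\in T}$ are linearly independent functionals on $U$.

Steps 1–3 are carried out separately for each $U$.

**Step 1: scanning one group.** Number the parts of $S$ from $1$ to $k$, and put $P_t\xi=\sum_{i\le t}A_ih_i(\xi)$. Gate $t$ holds a pair $(L,f)$, where $L\subset U$ is a subspace and $f$ is a linear functional on $L$. A pose $\theta$ fixes $L$ and adds $\langle\theta,P_t\,\cdot\rangle$ to $f$. The domain of the gate is $P_tU$.

Start from $(U,0)$. If channel $t$ is nonblank, add $\langle x_t,h_t(\cdot)\rangle$ to $f$. If it is blank, replace $L$ by $L\cap\ker h_t$ and restrict $f$. Both updates are equivariant; for the second, note that $P_t=P_{t-1}$ on $\ker h_t$. The workspace $P_{t-1}U+\operatorname{range}(A_t)$ has dimension at most $\rho+2$.

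Since $P_k$ is the identity, the last gate has domain $U$. Its subspace is
$$L_S=\{\xi\in U:\ h_i(\xi)=0\text{ for all }i\in S\setminus V\}.$$

**Step 2: merging the groups.** Merge two pairs $(L,f)$ and $(L',f')$ into a pair on $L+L'$. The new functional equals $f$ on $L$, and equals $f'$ on the orthogonal complement of $L\cap L'$ in $L'$. This is an equivariant gate with workspace $U$. Merge the groups one after another.

**Step 3: the merged subspace fills $U$.** Condition on the groups merged so far, and suppose that their sum $L$ is not $U$. Choose a nonzero functional $g$ on $U$ that vanishes on $L$. Let $T$ be the set of occluded parts in the next group $S$. If $L_S\subset L$, then $g$ vanishes on $L_S$. In that case $g$ is a linear combination of the coordinates of $(h_i)_{i\in T}$.

Generate $T$ in two stages. First put each part of $S$ in a set $T^+$ with probability $\beta+\delta/2$. Then keep each member of $T^+$ with probability $\beta/(\beta+\delta/2)$.

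For $d\ge C(\delta)$, Hoeffding's inequality gives $m|T^+|\le\rho$ with probability at least $1/2$. On this event, $(\ast)$ shows that $g$ has at most one expansion in the coordinates indexed by $T^+$. If it has none, then $L_S\not\subset L$. If it has one, the expansion involves some part $i_0$. This part is discarded with probability at least $\delta/2$, and then again $L_S\not\subset L$.

Thus, until $L=U$, each group raises $\dim L$ with conditional probability at least $\delta/4$. There are at least $\lfloor Cd\rfloor$ groups, and at most $d$ increases are needed. For $C$ large, a Chernoff bound shows that the final subspace is $U$ with probability at least $1-e^{-d}$.

**Step 4: undoing the pose.** Choose a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ whose members each lie in one of the subspaces $U$. For each $l$, a gate reads $f(\xi_l)$ from the corresponding merged pair. If Step 3 failed, it returns a failure symbol fixed by $G$, which later gates pass on.

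Define $\hat\theta$ by $\langle\hat\theta,\xi_l\rangle=f(\xi_l)$ for all $l$. Then $\hat\theta(\theta\cdot y)=\hat\theta(y)+\theta$. Each vector $A_i^\top\hat\theta$ is a fixed linear combination of these $d$ numbers, with coefficients in $\mathbb R^m$. Its partial sums have domains of dimension at most $m$, so it is computed by $d$ gates of dimension at most $m+1$.

One more gate, with workspace $\operatorname{range}(A_i)$, translates $y_i$ by $-A_i^\top\hat\theta$. Its value is invariant. The last gate, of dimension zero, returns $F((-\hat\theta)\cdot y)=F(y)$.

There are $O(1/\delta)$ subspaces $U$. So the network has $O(c/\delta+cd)$ gates and fails with probability $O(e^{-d}/\delta)$. ∎

Without occlusion, Steps 1–3 are unnecessary: the centers of mass of one group already supply the $d$ numbers used in Step 4. Gates of dimension three then suffice, as mentioned in the introduction.

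**Tightness of Theorem 4.1(b).** Let $m=1$ and $c=d^3$, fix $\alpha$, and put $b=\lfloor\log d/\log(1/\alpha)\rfloor$. Let $Q$ be the Chebyshev polynomial of degree $b$. Choose landmarks that include $\lfloor c/b\rfloor$ fibers $Q^{-1}(z)$ with $z\in(-1,1)$, each consisting of $b$ real points. Every pose has a unique expansion
$$\theta(u)=\sum_{l<b}u^l\,\theta_l(Q(u)),\qquad\deg\theta_l<\lceil d/b\rceil .$$
From a fully visible fiber, gates of dimension $b$ compute equivariant estimates of the values $\theta_l(z)$ by interpolation. The expected number of fully visible fibers is at least $\lfloor c/b\rfloor/d$, so with high probability there are at least $\lceil d/b\rceil$ of them. For each $l$, one gate of dimension at most $\lceil d/b\rceil$ then interpolates $\theta_l$. Step 4 completes a network of polynomial size and dimension $O(d/\log d)$.

## Appendix C. Proofs for Section 5

*Proof of Theorem 5.1.* Write $\varepsilon=R2^{-t}$, $\sigma=4\mu\varepsilon$ and $\Delta=\theta_t-\theta_\star$. Assume that $\|\Delta\|\le\varepsilon$ and $\varepsilon\ge12\zeta$. It suffices to show that the next error is at most $\varepsilon/2$.

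A spike $x$ in channel $i$ contributes $(\alpha c)^{-1}A_iz\,e^{-\|z\|^2/2\sigma^2}$ to the gradient, where $z=A_i^\top\theta_t-x$. For the true spike of a visible part, $z=A_i^\top\Delta-e_i$ with $\|e_i\|\le\zeta$. Then $\|z\|\le2\mu\varepsilon$, so its exponential weight $\omega_i$ lies in $[7/8,1]$. Therefore
$$\theta_{t+1}-\theta_\star=\Big(I-\frac1{\alpha c}\sum_{i\in V}\omega_iA_iA_i^\top\Big)\Delta+\frac1{\alpha c}\sum_{i\in V}\omega_iA_ie_i-g,$$
where $g$ is the contribution of the other spikes.

By (3), the normalized weighted sum in the first term has eigenvalues in $[49/64,9/8]$. So the first term has norm at most $\varepsilon/4$.

By (3) and the Cauchy–Schwarz inequality, the second term has norm at most $(9/8)^{1/2}(|V|/\alpha c)^{1/2}\zeta\le3\zeta/2\le\varepsilon/8$.

Each other spike contributes at most $\mu\sigma/(\alpha c)$ in norm. Hence $\|g\|\le\mu\sigma/(32\mu^2)=\varepsilon/8$.

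These three bounds add up to $\varepsilon/2$. There are $O(c)$ spikes, which gives the operation count. ∎

*Proof of Corollary 5.2.* Constants below depend only on $\beta$.

*Part 1.* In both models the $A_i$ are independent, and $\mathbb EA_iA_i^\top=I$. In the generic model, $\|A_i\|^2\le3d$. The orthonormal Legendre polynomial of degree $a$ on $[0,1]$ has square at most $2a+1$, so in the polynomial model $\|A_i\|^2\le(D+1)^{2m}\le d^2$. We may therefore take $\mu=d$.

The matrix $(\alpha c)^{-1}\sum_{i\in V}A_iA_i^\top$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm at most $1/(\alpha d)$. By the matrix Chernoff inequality [Tro12], its distance from $I$ exceeds $1/8$ with probability at most $2d\,e^{-\Omega(\alpha d)}$. Together with the scalar Chernoff bound for $|V|$, this shows that (3) fails with probability $e^{-\Omega(d)}$ jointly over the model and $V$. By Markov's inequality, outside a set of models of probability $e^{-\Omega(d)}$, it fails with probability $e^{-\Omega(d)}$ over $V$.

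Fix a constant $\tau>0$ with $(2e/\alpha)(2e\tau^2)^{1/4}\le1/2$. Run (2) for $T=\lceil\log_2(dR/\tau)\rceil$ layers. Accept if at least $\alpha c/2$ channels have a spike within $\tau$ of $A_i^\top\theta_T$. By Theorem 5.1, an intact scene is accepted whenever (3) holds.

Suppose that a scrambled scene, with gaussian shifts $w$, is accepted. Put $q=\lceil\alpha c/2\rceil$, so that $q\ge2d$ for large $d$. Then there is a set $J$ of $q$ parts such that $(w_i)_{i\in J}$ lies within $\tau\sqrt q$ of the subspace $\{(A_i^\top\theta)_{i\in J}:\theta\in G\}$.

For fixed $J$, the squared distance to this subspace is chi-squared with $\nu\ge mq-d\ge q/2$ degrees of freedom. The standard bound $\mathbb P[\chi^2_\nu\le x\nu]\le(ex)^{\nu/2}$, valid for $x<1$, shows that it is at most $\tau^2q$ with probability at most $(2e\tau^2)^{q/4}$. There are at most $(2e/\alpha)^q$ sets $J$. So a scrambled scene is accepted with probability at most $2^{-q}$.

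*Part 2.* Almost surely, Theorem 4.1(a) applies to the generic model and Theorem 4.1(b) applies to the polynomial model. Couple the intact and scrambled scenes through the same $V$. A network that is blind at $V$ gives the same output on both. Let $s$ be the number of workspaces and $r$ their largest dimension. Whenever Theorem 4.1 applies, the assumed advantage forces $sp\ge1/10$.

In the generic model, if $r>\beta d/33$, the sampling cost is at least $2^{\beta d/33}$. Otherwise (1) gives $s\ge e^{\beta d/528}/10$.

In the polynomial model, if $(3d^4)^{r+1}>\alpha^{-d/32}$, then $d^r\ge e^{\Omega(d)}$. Otherwise $s\ge\alpha^{-d/32}/10$.

The sampling cost is at least $\max(s,n^r)$, so it is $e^{\Omega(d)}$ in every case. A steerable network with $f$ frequencies has type $(f^2+c,2)$. For large $d$ the second alternative applies in both models, so $f^2+c\ge e^{\Omega(d)}$. Since $c=d^3$, this gives $f\ge e^{\Omega(d)}$. ∎
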